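# ON SYMMETRY BREAKING AND HARDNESS WHEN LINEAR ATTENTION LEARNS DYNAMICAL SYSTEMS IN CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider one linear attention layer trained to predict a noisy Gaussian linear dynamical system in context, under a prior invariant to the sign of the transition matrix. Vladarean, Zhang and Sra found the optimal weights for window size $s=1$ and proposed a checkerboard sparsity pattern for $s\ge2$. Using systems with large initial states, we show that the pattern can fail for every $s\ge 2$, and we determine its worst-case cost: replacing $H$ arbitrary heads takes exactly $\min\{2H,s+1\}$ checkerboard heads. On suitable priors, $H$ heads nearly match the Kalman filter, while any smaller number of checkerboard heads than this barely improves on predicting zero. Failure also occurs for almost every stable system of dimension $d\geq2$ with unknown sign, when $d<s<2d$ and the initial variance grows faster than the horizon but slower than its square. Finally, with $s$ part of the input, it is NP-hard to distinguish priors on which one head nearly matches the Kalman filter from priors on which a given constant number of heads barely improves on predicting zero.

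## 1 INTRODUCTION

We ask how far one can go in describing the best linear attention layer for in-context learning (ICL) of a linear dynamical system (LDS)

$$
x_{t+1}=Ax_t+w_t,\qquad y_t=c^\top x_t+v_t. \tag{1}
$$

Here $x_0\sim\mathcal N(0,\Sigma_0)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$ are independent, and $x_t\in\mathbb R^d$. Each sequence has its own random $(A,c)$. The layer predicts $y_T$ from tokens that each hold an observation and its $s$ predecessors.

Vladarean, Zhang and Sra (henceforth VZS) analyze this problem when $A$ and $-A$ have the same law. For $s=1$, they prove that the optimal head takes a gradient step whose length is a ratio of two moments. For $s\ge2$, they identify a checkerboard pattern of zeros compatible with the stationarity equations. They propose, with experimental support, that it contains the minimizers, and they leave the description of these minimizers as their main open problem.

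We show that window size one is exceptional. A large initial state produces a transient that contaminates the Gram matrix computed by attention. A good head must cancel the transients of both $A$ and $-A$. It can cancel one with its values and the other with its keys, but the checkerboard forbids this division. Our contributions develop this observation.

**C1.** Theorem 4.1 treats almost every stable system with unknown sign and initial variance $M^2$, where $T\ll M^2\ll T^2$. One head attains the optimal order-$s$ autoregressive risk in the limit once $s\ge d+1$. One checkerboard head does so if and only if $s\ge2d$.

**C2.** Lemma 4.1 and Theorem 4.2 show that, for every $s\ge2$, the worst-case number of checkerboard heads needed to replace $H$ heads is $\min\{2H,s+1\}$. On our priors, one head fewer loses almost all predictive power.

**C3.** Theorem 4.3 shows that, for any fixed number of heads and growing $s$, even crude approximation of the optimal population loss is NP-hard. Unless P = NP, the formula for $s=1$ has no polynomial-time extension to all windows and priors.

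## 2 RELATED LITERATURE

**Optimal weights for ICL.** For Gaussian i.i.d. regression, a preconditioned gradient step is optimal among single linear attention layers (Ahn et al., 2023; Mahankali et al., 2023; Zhang et al., 2024). VZS extend the method of Ahn et al. to (1) with $s=1$. They relax the product of the weight matrices to a free variable and find that one head attains the relaxed optimum. We use the same reparametrization. Yau et al. (2025) use such a relaxation to learn linear attention in polynomial time when sufficiently many heads are allowed.

**Lower bounds for time series.** Cole et al. (2025) prove an error floor for a restricted single layer on scalar systems. Zhou et al. (2025) prove a finite-context gap between attention on lagged tokens and linear forecasting for a fixed autoregressive process. These bounds do not address the sparsity of minimizers or the complexity of finding them.

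**Symmetry breaking.** Chlon & Chlon (2026) compute the cost of symmetry for low-rank bilinear models. Their gap arises when the rank budget cuts through an irreducible representation of dimension greater than one. Our group has order two and has no such representation, so the mechanism here is different.

**Low rank in a subspace.** Guruswami et al. (2026) use moment matrices to prove hardness of rank one versus large rank over finite fields. We borrow that approach; for real moment matrices, see Lasserre (2001). We prove the variant we need, which tolerates errors and uses only constraints that an LDS transient can impose.

## 3 PROBLEM FORMULATION & ASSUMPTIONS

**Notation.** Coordinates of $\mathbb R^{s+1}$ are numbered $0,\dots,s$. A vector has *parity* $\pi$ if it is supported on coordinates congruent to $\pi$ modulo 2. It is *pure* if it has a parity. We write $D=\operatorname{diag}((-1)^i)$ and $\operatorname{sym}(B)=(B+B^\top)/2$, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

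**Data distribution.** A *prior* consists of independent bounded random $A$ and $c$, together with fixed $\Sigma_0,\Sigma_w,\sigma_v$. It is *symmetric* if $A$ and $-A$ have the same law. A symmetric prior is *admissible* if $\Sigma_0,\Sigma_w\succ0$, $\sigma_v>0$, $c$ has a density, and almost surely $A$ has simple spectrum and spectral radius $\rho(A)<1$. Admissible priors satisfy Assumptions 3.1 and 3.2 of VZS.

**Architecture and loss.** Put $n=T-s-1$, $y_{[t]}=(y_t,\dots,y_{t+s})^\top$ and $\bar Y=\sum_{t=1}^n y_{[t]}y_{[t]}^\top$. As in equation (11) of VZS, a head consists of a value vector $b\in\mathbb R^{s+1}$ and key–query vectors $z_1,\dots,z_s\in\mathbb R^{s+1}$. We index the latter by lag, reversing their order. A layer with $H$ heads predicts

$$
f_X=\frac1n\sum_{k=1}^s\langle X_k,\bar Y\rangle\,y_{T-k},\qquad X_k=\sum_{h=1}^H\operatorname{sym}\big(b^h(z_k^h)^\top\big). \tag{2}
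$$

We write $X=(X_1,\dots,X_s)$, $\|X\|^2=\sum_k\|X_k\|_F^2$ and $\mathcal L(X)=\mathbb E(f_X-y_T)^2$.

The Kalman filter knows the system and predicts $\mathbb E[y_T\mid y_1,\dots,y_{T-1},A,c]$. Let $\mathcal L_{\rm KF}$ be its loss. The *efficiency* of a layer is

$$
\operatorname{eff}(X)=\frac{\mathcal L(0)-\mathcal L(X)}{\mathcal L(0)-\mathcal L_{\rm KF}}.
$$

Thus predicting zero has efficiency 0, and the Kalman filter has efficiency 1.

**Definition 3.1.** A head is a *checkerboard head* if, for some $\pi$, the vector $b$ has parity $\pi$ and each $z_k$ has parity $\pi+k$. It has the *VZS pattern* if this holds with $\pi=s$.

The latter is the pattern in Lemma 4.1 of VZS. Our lower bounds allow both choices of $\pi$.

## 4 OPTIMAL CONFIGURATIONS BEYOND WINDOW SIZE ONE

We first record what symmetry does guarantee. Proofs for this section are in the appendices.

**Lemma 4.1.** *For a symmetric prior and any layer with $H$ heads, some layer with $\min\{2H,s+1\}$ checkerboard heads has no larger loss.*

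We next show that one checkerboard head cannot generally replace one head. For a stable system, let $\gamma_j$ be the stationary autocovariances of its output. Let $R_s$ be the stationary mean squared error of the best linear predictor from $s$ lags, and put $g_s=\gamma_0-R_s$.

**Theorem 4.1.** *Fix $d$, $\Sigma_w\succ0$ and $\sigma_v>0$. For Lebesgue-almost every $(A,c)$ with $\rho(A)<1$, the following holds. Draw the transition matrix uniformly from $\{A,-A\}$ and take $\Sigma_0=M^2I$, where $M^2/T\to\infty$ and $M/T\to0$ as $T\to\infty$. For each fixed $s\ge1$, we have $g_s>0$, and:*

*(a) If $s\ge d+1$, some single head has loss tending to $R_s$.*

*(b) If $s<2d$, the infimum over single heads in which $b$ is pure, or every $z_k$ is pure, satisfies*

$$
\liminf_{T\to\infty}\ \inf\mathcal L\ \ge\ R_s+\frac{2}{d+2}\,g_s .
$$

*(c) If $s\ge2d$, some single head with the VZS pattern has loss tending to $R_s$.*

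*In particular, if $d<s<2d$ and $T$ is large, no optimal single head is a checkerboard head. For each such $T$, this conclusion persists after a sufficiently small smoothing of $(A,c)$ that makes the prior admissible.*

The head in (a) builds its values from the characteristic polynomial of $A$ and its keys from that of $-A$. By Cayley–Hamilton, it cancels both transients. A pure vector that cancels one transient must cancel both, which takes degree $2d$.

For other priors the gap is as large as possible, and it appears already at $s=2$.

**Theorem 4.2.** *For every $s\ge2$, $H\ge1$ and $\varepsilon\in(0,1/2)$, there are a horizon $T$ and an admissible prior with $d=s+4$ such that:*

*(a) Some layer with $H$ heads has efficiency at least $1-\varepsilon$.*

*(b) Every layer with fewer than $\min\{2H,s+1\}$ heads, each with a pure value vector, has efficiency at most $\varepsilon$.*

*(c) Every layer whose heads have the VZS pattern has efficiency at most $\varepsilon$, regardless of the number of heads.*

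Hence the count in Lemma 4.1 is exact for every $s\ge2$. One might still hope for a different explicit description of the optimum. The next theorem limits what such a description can achieve.

**Theorem 4.3.** *Fix $H\ge1$ and $\varepsilon\in(0,1/2)$. The input consists of $s$ and $T$ in unary and an admissible prior with rational parameters, in which $A$ and $c$ follow finite mixtures of uniform laws on cubes. It is NP-hard to distinguish the following cases.*

- *Some single head with the VZS pattern has efficiency at least $1-\varepsilon$.*
- *Every layer with $H$ heads has efficiency at most $\varepsilon$.*

*Unless P = NP, no polynomial-time algorithm finds an $H$-head layer of efficiency greater than $\varepsilon$, even when the first case is promised.*

Theorems 4.2 and 4.3 share one construction. View $p\in\mathbb R^{s+1}$ as a *pulse*, equal to $p_{t-1}$ at times $t=1,\dots,s+1$ and zero afterwards. Let $G(p)$ be the sum of the outer products of its windows starting at times $t\ge1$. For a symmetric matrix $Z$,

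$$
\langle Z,G(p)\rangle=p^\top\Phi(Z)p,\qquad \Phi(Z)_{ij}=\sum_{t=0}^{\min(i,j)}Z_{i-t,j-t}. \tag{3}
$$

The map $\Phi$ is invertible, since $Z_{ij}=\Phi(Z)_{ij}-\Phi(Z)_{i-1,j-1}$, where entries with a negative index are zero. Also, $\Phi(DZD)=D\Phi(Z)D$.

We add an occasional large pulse to the process $u_t=au_{t-\ell}+\text{noise}$. Here $\ell\in\{1,2\}$, the noise has unit variance, and the sign of $a=\pm1/2$ must be learned in context. The stationary window covariance $\Gamma_a$ of this process has entries $\frac43a^{|i-j|/\ell}$ when $\ell$ divides $i-j$, and zero otherwise. For a finite set $P$ of pulses, put

$$
\delta_P(X)=\max_k\max_{p\in P}|p^\top\Phi(X_k)p|.
$$

**Lemma 4.2.** *Let $s\ge2$ and $\ell\in\{1,2\}$. Let $P$ be finite and nonempty with $DP=P$. Let the integer $\Lambda$ bound $s$, $|P|$, $1/\varepsilon$ and $\max_{p\in P}\|p\|$. There are $T\le\Lambda^{O(1)}$ and an admissible prior with $d=s+2+\ell$ such that:*

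*(a) Suppose a symmetric $Z$ satisfies $\|Z\|_F\le\Lambda$, $p^\top\Phi(Z)p=0$ on $P$, and $\langle Z,\Gamma_a\rangle=a$ for $a=\pm1/2$. Taking $X_\ell=Z$ and all other $X_k=0$ gives efficiency at least $1-\varepsilon$.*

*(b) Every $X$ with $\delta_P(X)\ge\|X\|/\Lambda$ has efficiency at most $\varepsilon$.*

*For rational $P$, the prior has the form in Theorem 4.3 and is computable in time polynomial in $\Lambda$ and the encoding length of $P$.*

### 4.1 DISCUSSION

Our results contradict no statement proved by VZS. Their Lemma 4.1 concerns zeros in the stationarity equations. We refute the proposed extension from those equations to global minimizers under their general assumptions.

If $\bar Y$ were exactly Toeplitz, the value vector $b=e_s$ would read all its distinct entries, and one head could imitate any layer. Our examples make the departure from Toeplitz structure dominant. This departure comes from the beginning of the sequence, even though the transient has disappeared by prediction time.

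With $s+1$ heads, every tuple $X$ is representable and optimization reduces to linear least squares. The hardness in Theorem 4.3 therefore comes from the head budget. The statistical task in its instances is only to decide whether a scalar autoregression has coefficient $1/2$ or $-1/2$.

## 5 A WORKED EXAMPLE

The case $s=2$, $H=1$ of Theorem 4.2 can be checked by hand. Take $\ell=2$ and the five pulses

$$
(0,0,1),\qquad(1,\pm1,0),\qquad(2,\pm4,3).
$$

Put $Y=\Phi(Z)$ and impose $p^\top Yp=0$. The first pulse gives $Y_{22}=0$. The next pair gives $Y_{01}=0$ and $Y_{11}=-Y_{00}$. The last pair gives $Y_{12}=0$ and $Y_{02}=Y_{00}$. Thus $Z$ is a multiple of

$$
\begin{bmatrix}1&0&1\\0&-2&0\\1&0&1\end{bmatrix}
=\operatorname{sym}\left(\begin{bmatrix}1\\ \sqrt2\\1\end{bmatrix}\begin{bmatrix}1&-\sqrt2&1\end{bmatrix}\right).
$$

The head with $b=(1,\sqrt2,1)$, $z_1=0$ and $z_2=\frac38(1,-\sqrt2,1)$ predicts

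$$
\hat y_T=\frac{3}{8n}\sum_{t=1}^n\big[(y_t+y_{t+2})^2-2y_{t+1}^2\big]\,y_{T-2}.
$$

The sum vanishes on each pulse. On the autoregression, the coefficient of $y_{T-2}$ tends to $\frac34\gamma_2=a$. The entries $\pm\sqrt2$ lie exactly where the VZS pattern requires zeros. A pure value vector cannot produce this matrix, because both its even–even and odd–odd blocks are nonzero.

## 6 LIMITATIONS & FUTURE DIRECTIONS

All our examples have initial states that are large relative to the noise, on a scale depending on $T$. Theorems 4.2 and 4.3 also use infrequent transients and a state dimension slightly larger than the window. We make no claim about the particular priors in the experiments of VZS. Hardness requires growing $s$, and all results concern one layer of linear attention. It would be useful to find checkable conditions on a prior that guarantee a checkerboard optimum at a given finite horizon.

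## A SYMMETRY AND GENERIC SYSTEMS

### A.1 PRELIMINARIES

We use three standard facts.

**(F1)** If $\mathbb Ef_X^2>0$, optimizing over a scalar multiple of $X$ gives

$$
\mathcal L(0)-\mathcal L(X)\le(\mathbb Ef_Xy_T)^2/\mathbb Ef_X^2.
$$

The right side is invariant under rescaling $X$.

**(F2)** Let $u$ be a centered Gaussian sequence whose covariance matrices have norm at most $K$. Suppose $\sum_t|\mathbb Eu_tu_{t+j}-\gamma_j|\le K$ for $0\le j\le s$. Then, for $0\le i,j\le s$,

$$
\Big\|\frac1n\sum_{t=1}^nu_{t+i}u_{t+j}-\gamma_{|i-j|}\Big\|_{L^4}=O(K/\sqrt n).
$$

Indeed, the average is a quadratic form whose matrix has Frobenius norm at most $n^{-1/2}$. Its variance is at most $2K^2/n$ and its bias is at most $K/n$. Gaussian polynomials of degree two satisfy $\|\cdot\|_{L^4}\le3\|\cdot\|_{L^2}$.

**(F3)** A sum of $H$ matrices $\operatorname{sym}(b^h(z^h)^\top)$ has at most $H$ eigenvalues of each sign. Its quadratic form vanishes on the subspace orthogonal to all the $b^h$.

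### A.2 PROOF OF LEMMA 4.1

Replacing $A$ by $-A$ changes the law of $(y_t)$ to that of $((-1)^ty_t)$. This transformation replaces $\bar Y$ by $D\bar YD$. Hence $\mathcal L(X)=\mathcal L(X^\sharp)$, where $X_k^\sharp=(-1)^kDX_kD$. By convexity, $X'=(X+X^\sharp)/2$ has no larger loss than $X$.

The matrix $X_k'$ retains the entries of $X_k$ with $i+j+k$ even. Denote the parity-$\pi$ part of a vector by a superscript $(\pi)$. A head contributes

$$
\sum_{\pi=0}^1\operatorname{sym}\big(b^{(\pi)}(z_k^{(\pi+k)})^\top\big)
$$

to $X_k'$. Thus $2H$ checkerboard heads represent $X'$. The identity $X_k'=\sum_{j=0}^s\operatorname{sym}(e_j(X_k'e_j)^\top)$ represents it with $s+1$ checkerboard heads. ∎

### A.3 PROOF OF THEOREM 4.1

Identify $b\in\mathbb R^{s+1}$ with the polynomial $b(\zeta)=\sum_i b_i\zeta^i$. Put $\tilde b(\zeta)=b(-\zeta)$ and $\chi(\zeta)=\det(\zeta I-A)$, and define

$$
[b,z]=\sum_{i,j}b_iz_j\gamma_{|i-j|}.
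$$

This form is symmetric and satisfies $[\zeta b,\zeta z]=[b,z]$. For the system $-A$, the corresponding form is $[\tilde b,\tilde z]$.

**Genericity.** We require that $(A,c)$ be observable, that $A$ be invertible, and that $\chi$ and $\tilde\chi$ be coprime. These conditions hold almost everywhere. We also require that $\gamma_1$ and the four numbers

$$
\psi_0=[\chi,\tilde\chi],\quad \psi_1=[\zeta\chi,\tilde\chi]+[\zeta\tilde\chi,\chi],\quad \psi_2=[\chi\tilde\chi,\zeta^{2d}],\quad \psi_3=[\chi\tilde\chi,\zeta^{2d-1}]
$$

be nonzero. By the Lyapunov equation, they are rational functions of $(A,c)$ without poles on the stable set. At $A=\operatorname{diag}(1/2,0,\dots,0)$ and $c=(1,0,\dots,0)$, we have $\gamma_1>0$ and

$$
(\psi_0,\psi_1,\psi_2,\psi_3)=(-1)^d\big(\tfrac34\gamma_0,\ \tfrac32\gamma_1,\ \gamma_0-\tfrac14\gamma_2,\ \tfrac34\gamma_1\big).
$$

None is zero there, so all are nonzero almost everywhere. The condition $\gamma_1\ne0$ gives $g_s>0$.

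**Expansion of the predictor.** Let $\omega A$ be the sampled matrix, with $\omega=\pm1$. Write $y_t=Mp_t+u_t$, where $p_t=c^\top(\omega A)^t\xi$, $\xi\sim\mathcal N(0,I_d)$, and $u$ is the output from zero initial state. Let $G=\sum_{t\ge1}p_{[t]}p_{[t]}^\top$, and let $\Gamma^\omega$ be the stationary window covariance.

Since $p_t$ decays exponentially, the cross terms between $Mp$ and $u$ in $\bar Y/n$ are $O(M/n)=o(1)$ in $L^4$. The tail of $G$ and the transient in the query are exponentially small. With (F2), this gives

$$
f_X=\frac{M^2}{n}F+\sum_k\langle X_k,\Gamma^\omega\rangle u_{T-k}+o(1)\|X\|,\qquad F=\sum_k\langle X_k,G\rangle u_{T-k}, \tag{4}
$$

in $L^2$, uniformly in $X$. Also, $y_T-u_T\to0$ in $L^2$.

For a fixed sign, put

$$
Q(\xi)=b^\top Gz=\sum_{t\ge1}\big(c^\top b(\omega A)(\omega A)^t\xi\big)\big(c^\top z(\omega A)(\omega A)^t\xi\big).
$$

The difference $Q((\omega A)^{-1}\xi)-Q(\xi)$ is the summand at $t=0$, a product of two linear forms. Thus $Q\equiv0$ if and only if $c^\top b(\omega A)=0$ or $c^\top z(\omega A)=0$. Cayley–Hamilton and observability now yield

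$$
Q\equiv0\iff \chi(\omega\zeta)\text{ divides }b\text{ or }z. \tag{5}
$$

Let $\varphi_k$ be the optimal order-$s$ prediction coefficients for $A$. Those for $-A$ are $(-1)^k\varphi_k$. By (4), a fixed head has limiting loss $R_s$ if $F=0$ and

$$
\big([b,z_k],[\tilde b,\tilde z_k]\big)=\big(\varphi_k,(-1)^k\varphi_k\big)\quad\text{for every }k. \tag{6}
$$

**Part (a).** Take $b=\zeta\chi$ and $z_k\in\operatorname{span}\{\zeta\tilde\chi,\tilde\chi\}$. Then $F=0$ by (5). For $z_k=\zeta\tilde\chi$, the left side of (6) is $(\psi_0,\psi_0)$. For $z_k=\tilde\chi$, its coordinates differ by $\psi_1$. These two vectors span $\mathbb R^2$, so (6) can be solved.

**Part (c).** Take $b=\zeta^{s-2d}\chi\tilde\chi$, which has parity $s$ and gives $F=0$. Set $z_k=\varphi_k\zeta^s/\psi_2$ for even $k$ and $z_k=\varphi_k\zeta^{s-1}/\psi_3$ for odd $k$. This head has the VZS pattern and satisfies (6).

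**Part (b).** Suppose one of $b,z$ is pure and $Q\equiv0$ for both signs. A pure polynomial divisible by either $\chi$ or $\tilde\chi$ is divisible by both. By (5) and coprimality, one of $b,z$ is therefore divisible by $\chi\tilde\chi$. Since $s<2d$, that polynomial is zero.

The heads in (b) with $\|b\|^2=\sum_k\|z_k\|^2=1$ form a compact set. On it, $\sum_k\mathbb E\langle X_k,G\rangle^2$ is continuous and positive. Given $\omega$, the query $(u_{T-1},\dots,u_{T-s})$ is independent of $\xi$ and has covariance at least $\sigma_v^2I$. So $\|F\|_{L^2}$ is bounded away from zero on this set, uniformly in $T$. By (4) and (F1), every multiple of such a head satisfies

$$
\mathcal L(0)-\mathcal L\le(\mathbb EFu_T)^2/\mathbb EF^2+o(1),
$$

with a uniform error.

Given $\omega$ and $u$, we can write $F=\xi^\top B\xi$ with $B$ symmetric of size $d$. Its conditional mean is $\bar F=\operatorname{Tr}B$. Its conditional second moment is

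$$
(\operatorname{Tr}B)^2+2\|B\|_F^2\ge(1+2/d)\bar F^2.
$$

Given $\omega$, the variable $\bar F$ is linear in the query. The projection of $u_T$ onto the query has second moment tending to $g_s$. Hence

$$
(\mathbb EFu_T)^2=(\mathbb E\bar Fu_T)^2\le(g_s+o(1))\,\mathbb E\bar F^2\le\frac d{d+2}(g_s+o(1))\,\mathbb EF^2.
$$

Since $\mathcal L(0)\to R_s+g_s$, part (b) follows.

**Smoothing.** Fix $T\ge2s+2$ for which (a) and (b) give a strict gap. Evaluate $f_X$ on $\tau$ times a pulse $p$, plus a unit impulse at time $T-k$. The coefficient of $\tau^2$ is $p^\top\Phi(X_k)p/n$. Thus $f_X$ is a nonzero polynomial whenever $X\ne0$. Since $y$ has a density, $\mathbb Ef_X^2$ is positive definite in $X$.

Add independent $\operatorname{Unif}[-\eta,\eta]$ variables to the entries of $\omega A$ and $c$. For small $\eta$, the prior is admissible. The coefficients of the quadratic $\mathcal L$ converge as $\eta\to0$. By positive definiteness, both infima being compared can be restricted to a fixed ball in $X$, on which convergence is uniform. The gap therefore persists. ∎

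## B PULSE PRIORS AND THE NUMBER OF HEADS

### B.1 PROOF OF LEMMA 4.2

Let $C$ be a sufficiently large absolute integer, and set

$$
q=\frac1{8\Lambda},\qquad N=\Lambda^C,\qquad n=N^4,\qquad M=N^3,\qquad \eta=N^{-C}.
$$

Below, "poly" denotes a quantity bounded by a power of $\Lambda$ whose exponent does not depend on $C$.

**An idealized prior.** Draw $p$ uniformly from $P$ with probability $q$, and otherwise set $p=0$. Independently, draw $a=\pm1/2$ and $\omega=\pm1$ uniformly. The state has coordinates $h,r_0,\dots,r_s,u$, and also $u'$ if $\ell=2$. Define $A(p,a)$ by the updates

$$
h\leftarrow0,\qquad r_i\leftarrow r_{i+1}+p_ih\quad(r_{s+1}=0),
$$

together with $u\leftarrow au$ if $\ell=1$, or $(u,u')\leftarrow(au',u)$ if $\ell=2$.

The transition matrix is $A=\omega A(p,a)$, and the output is $r_0+u$. Initially $h=M\xi$ with $\xi\sim\mathcal N(0,1)$, and the other coordinates are zero. The only noise has unit variance and enters $u$. For $\omega=1$,

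$$
y_t=M\xi p_{t-1}+u_t,\qquad u_t=au_{t-\ell}+w_{t-1},\qquad u_t=0\ \ (t\le0). \tag{7}
$$

Taking $\omega=-1$ replaces $(\xi,p,a)$ by $(-\xi,Dp,(-1)^\ell a)$ and changes signs of the noise. Since $DP=P$, equation (7) describes the output law for both signs.

**Making the prior admissible.** Add independent $\operatorname{Unif}[-\eta,\eta]$ variables to the entries of $A$ and $c$. Add $\eta^2I$ to $\Sigma_0$ and $\Sigma_w$, and set $\sigma_v=\eta$.

All powers of the unperturbed $A$ have norm at most $K=\Lambda+1$, and $\|A^T\|\le1/2$. The perturbation $\Delta$ has norm at most $d\eta$. Expanding the product gives

$$
\|(A+\Delta)^t-A^t\|\le K\big((1+Kd\eta)^t-1\big)\le2K^2d\eta T\qquad(t\le T).
$$

For large $C$, it follows that $\|(A+\Delta)^T\|<1$. The perturbed matrix is therefore stable. Its law is symmetric and has a density, so the prior is admissible.

Couple the two models using the same noise, together with the additional noise of size $\eta$. Up to time $T$, their outputs have $L^6$ norm $N^{O(1)}$ and differ by $\eta N^{O(1)}$ in $L^6$, with absolute exponents. For large $C$, the outputs thus differ by at most $1/N$ in $L^2$. By Hölder's inequality, the cubic predictions differ by at most $\|X\|/N$ in $L^2$.

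In particular, $\mathcal L(0)=4/3+O(1/N)$. The last process noise gives $\mathcal L_{\rm KF}\ge(1-\eta)^2$. The predictor $\pm y_{T-\ell}/2$, with the sign read from the transition matrix, has loss $1+O(1/N)$. Hence $\mathcal L_{\rm KF}=1+O(1/N)$.

**The two bounds.** In (7), the pulse ends before the query begins. Its cross terms with $u$ contribute at most $\mathrm{poly}\cdot M/n=\mathrm{poly}/N$ to $\bar Y/n$ in $L^4$. The covariance matrices of $u$, given $a$, have spectrum in $[4/9,4]$. By (3), (F2) and the coupling,

$$
\Big\|f_X-N^2F-\sum_k\langle X_k,\Gamma_a\rangle u_{T-k}\Big\|_{L^2}\le\frac{\mathrm{poly}}N\|X\|,
$$

where now

$$
F=\xi^2\sum_k\big(p^\top\Phi(X_k)p\big)u_{T-k}.
$$

In case (a), $F=0$ and $f_X$ is within $\mathrm{poly}/N$ of $au_{T-\ell}$. Its efficiency is at least $1-\mathrm{poly}/N\ge1-\varepsilon$.

In case (b), the claim is trivial for $X=0$. Otherwise we use (F1) and normalize $\|X\|=1$. A pulse attaining $\delta_P(X)$ has probability at least $q/|P|$, so $\|F\|_{L^2}\ge1/\mathrm{poly}$. Also, $\|N^{-2}f_X-F\|_{L^2}\le\mathrm{poly}/N^2$.

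The variable $F$ vanishes outside an event of probability at most $q$ that is independent of $u$. Cauchy–Schwarz gives $(\mathbb EFu_T)^2\le\frac43q\,\mathbb EF^2$. By (F1), every multiple of $X$ improves on $\mathcal L(0)$ by at most $\frac43q+\mathrm{poly}/N$. Its efficiency is at most $4q+\mathrm{poly}/N\le\varepsilon$. ∎

### B.2 PROOF OF THEOREM 4.2

Put $H_0=\min\{H,\lfloor s/2\rfloor+1\}$ and $H_1=\min\{H,\lceil s/2\rceil\}$. Both are positive, and $H_0+H_1=\min\{2H,s+1\}$. Take $\ell=2$ and

$$
Z=\frac38\Big[(e_0+e_2)(e_0+e_2)^\top+\sum_{j=1}^{H_0-1}e_{2j}e_{2j}^\top-\frac{H_0+1}{H_1}\sum_{j=0}^{H_1-1}e_{2j+1}e_{2j+1}^\top\Big].
$$

Then $\operatorname{Tr}Z=0$, $DZD=Z$ and $\langle Z,\Gamma_a\rangle=a$. The even–even block is positive semidefinite of rank $H_0$. The odd–odd block is negative semidefinite of rank $H_1$. Pairing terms through

$$
\alpha\alpha^\top-\beta\beta^\top=\operatorname{sym}\big((\alpha+\beta)(\alpha-\beta)^\top\big)
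$$

shows that $H$ heads represent $Z$.

**Pulses that determine $Z$.** The matrix $Y=\Phi(Z)$ has $Y_{ss}=0$ and $Y_{s-2,s}=3/8$, so it is indefinite. Write $Y(v)=v^\top Yv$. We use the classical fact that a quadratic form $Y'$ vanishing on the real zeros of an indefinite form $Y$ is a multiple of $Y$.

To prove it, fix $v$ with $Y(v)>0$ and take any $w$ with $Y(w)<0$. The polynomial $t\mapsto Y(w+tv)$ has two distinct real roots, which are also roots of $t\mapsto Y'(w+tv)$. Hence $Y'(w)=Y(w)Y'(v)/Y(v)$. This identity holds on an open set of $w$, and therefore everywhere.

Choose finitely many zeros $p$ of $Y$ whose matrices $pp^\top$ span the same space as those of all its zeros. Add the vectors $Dp$, which are also zeros, and call the resulting set $P$. Then $\delta_P(X)=0$ exactly when every $X_k$ is a multiple of $Z$.

**Counting heads.** For $\pi\in\{0,1\}$, let $\mathcal C_\pi$ consist of tuples $X$ such that the parity-$\pi$ diagonal block of every $X_k$ has fewer than $H_\pi$ eigenvalues of each sign. This is a closed cone on which $\delta_P$ vanishes only at zero. By compactness, $\delta_P(X)\ge\|X\|/\Lambda$ on $\mathcal C_0\cup\mathcal C_1$ for large $\Lambda$. Increase $\Lambda$ to meet the other requirements of Lemma 4.2. That lemma gives (a), and it gives efficiency at most $\varepsilon$ on both cones.

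A head with a pure value vector contributes nothing to the diagonal block of the opposite parity. By (F3), a layer of such heads lies in $\mathcal C_\pi$ if fewer than $H_\pi$ of them have parity $\pi$. In both (b) and (c), this holds for some $\pi$. ∎

## C HARDNESS

We reduce from two-colorability of 3-uniform hypergraphs, which is NP-complete (Lovász, 1973). A coloring $x\in\{\pm1\}^m$ is proper if no edge is monochromatic. For an edge $\{i,j,k\}$, the function

$$
E_{ijk}(x)=(x_i+x_j)(x_i+x_k)=1+x_ix_j+x_ix_k+x_jx_k
$$

equals 4 if the edge is monochromatic and 0 otherwise.

### C.1 A RANK GAP THAT TOLERATES ERRORS

Put $r=3H$ and $x^S=\prod_{i\in S}x_i$. A matrix $B$ indexed by sets of size at most $r$ defines a bilinear form $B(f,g)$ on multilinear polynomials of degree at most $r$. Let $\|f\|_1$ be the sum of the absolute coefficients of $f$. The following pairs $(f,g)$ are called *tests*:

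- $(x^S-x^U,\ x^{S'}+x^{U'})$ and $(x^S+x^U,\ x^{S'}-x^{U'})$, for index sets with $S\triangle S'=U\triangle U'$;
- $(x^S(x_i+x_j),\ x_i+x_k)$, for each edge and each $|S|\le r-1$.

At a proper coloring, $f(x)g(x)=0$ for every test.

**Lemma C.1.** *There is $c_H\in(0,1)$, depending only on $H$, such that if no proper coloring exists, every $B$ satisfies*

$$
\max_{\rm tests}|B(f,g)|+\sigma_{H+1}(B)\ \ge\ c_H\max_{S,S'}|B_{S,S'}|.
$$

*Here $\sigma_{H+1}$ is the $(H+1)$-st largest singular value, or zero if there is none.*

**Proof.** Normalize the largest absolute entry to 1, and let $\delta$ be the largest absolute test value. Set $\theta_H=4^{-H}(2H)^{-2r}$ and $c_H=\theta_H/(5(H+1))$. We may assume $\delta\le c_H$.

Adding the first two tests gives $|B_{S,S'}-B_{U,U'}|\le\delta$ whenever $S\triangle S'=U\triangle U'$. For $|W|\le2r$, let $\mu(x^W)$ be an entry of largest absolute value among those with $S\triangle S'=W$. Extend $\mu$ linearly to functions on the cube of degree at most $2r$. Then

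$$
|B(f,g)-\mu(fg)|\le\delta\|f\|_1\|g\|_1. \tag{8}
$$

Together with the edge tests, this gives

$$
|\mu(fE_{ijk})|\le5\delta\qquad\text{if }\|f\|_1\le1\text{ and }\deg f\le r-1. \tag{9}
$$

We will find $f_0,\dots,f_H,g_0,\dots,g_H$, each of degree at most $r$ and with $\|\cdot\|_1\le1$, such that $(\mu(f_ag_b))_{a,b}$ has smallest singular value at least $\theta_H$. This suffices. The coefficient matrices of the two families have norm at most $\sqrt{H+1}$, so (8) implies

$$
(H+1)\sigma_{H+1}(B)\ge\theta_H-(H+1)\delta\ge\tfrac45\theta_H.
$$

Choose $W$ maximizing $|\mu(x^W)|(2H)^{-|W|}$, and put $\theta=|\mu(x^W)|$. Then $\theta\ge(2H)^{-2r}$. Every proper subset $W'$ of $W$ satisfies $|\mu(x^{W'})|\le\theta/(2H)$.

*Case 1: $|W|>H$.* Choose distinct subsets $S_0,\dots,S_H$ of $W$, each of size $\lfloor|W|/2\rfloor$. Take $f_a=x^{S_a}$ and $g_b=x^{W\setminus S_b}$. Their product is $x^{W\setminus(S_a\triangle S_b)}$. The matrix $(\mu(f_ag_b))$ equals $\mu(x^W)I$ plus a matrix of norm at most $\theta/2$. Its smallest singular value is at least $\theta/2\ge\theta_H$.

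*Case 2: $|W|\le H$.* Call a monomial times the indicator of a subcube a *piece*. A nonzero piece has $\|\cdot\|_1=1$. Let $f$ be a piece of degree at most $r-1$ with $\tau=|\mu(f)|\ge\theta_H$. We claim that there are $i$ and $h_+,h_-\in\{1,x_1,\dots,x_m\}$ such that

$$
|\mu(fh_\pm\mathbf 1[x_i=\pm1])|\ge\tau/4\qquad\text{for both signs}. \tag{10}
$$

Otherwise, for each $i$ there is a sign $x_i^\circ$ such that $|\mu(fh\mathbf 1[x_i=-x_i^\circ])|<\tau/4$ for every such $h$. Equivalently, $|\mu(fh(x_i-x_i^\circ))|<\tau/2$. The identity

$$
x_ix_j-x_i^\circ x_j^\circ=x_j(x_i-x_i^\circ)+x_i^\circ(x_j-x_j^\circ)
$$

then gives $|\mu(fx_ix_j)-x_i^\circ x_j^\circ\mu(f)|<\tau$. Some edge is monochromatic under $x^\circ$. For this edge, $|\mu(fE_{ijk})|>4\tau-3\tau\ge5\delta$, contradicting (9).

Start with the piece $x^W$. Apply (10) a total of $H$ times, each time replacing one piece by its two descendants. A split raises degree by at most 2 and loses at most a factor 4 in $|\mu|$, so every application is permitted. We obtain pieces $f_0,\dots,f_H$ of degree at most $3H$, supported on disjoint subcubes of codimension at most $H$, with $|\mu(f_a)|\ge\theta_H$. Let $g_b$ be the indicator of the support of $f_b$. Then $(\mu(f_ag_b))$ is diagonal and has the required property. ∎

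### C.2 PROOF OF THEOREM 4.3

**Construction.** List the index sets as $S_0,\dots,S_{K-1}$, where $K\le(m+1)^{3H}$. Take $\ell=1$ and $s=2K^2+1$. Define key and value positions

$$
\kappa_i=2i,\qquad \nu_j=2K(j+1)+1\qquad(0\le i,j<K).
$$

Call the pairs $(\kappa_i,\nu_j)$ *active*. Their differences are distinct odd integers, the smallest being 3. Let $P$ contain the following pulses and their images under $D$:

1. Every $e_i$, and every $e_i+e_j$ with $i<j$ and $j-i$ even or equal to 1.
2. For each inactive pair $i<j$ with odd $j-i\ge3$, the pulse $e_i+e_j+e_{i-1}-e_{j-1}$. If $i=0$, use $e_0+e_j$ instead.
3. For each test $(f,g)$, the pulse whose entry at $\kappa_i$ is the coefficient of $x^{S_i}$ in $f$, and whose entry at $\nu_j$ is the coefficient of $x^{S_j}$ in $g$. Its other entries are zero.

There are polynomially many pulses. Each has integer entries and $\|p\|_1\le4$.

For symmetric $Z$ and $Y=\Phi(Z)$, a pulse of type 2 satisfies

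$$
p^\top Yp=2Z_{ij}+\text{terms }\pm Y_{ab}\text{ with }|a-b|\text{ even or equal to }1. \tag{11}
$$

The remainder has at most four diagonal and eight off-diagonal terms.

Let $Z^\circ$ retain only the active entries of $Z$ and their transposes, and put $B_{ij}=Z_{\kappa_i\nu_j}$. Each diagonal contains at most one active entry. Hence a pulse of type 3 satisfies

$$
p^\top\Phi(Z^\circ)p=2B(f,g). \tag{12}
$$

**A proper coloring exists.** Given such an $x$, set $z_{\kappa_i}=x^{S_i}$ and $b_{\nu_j}=x^{S_j}$, with zeros elsewhere. Let $Z=\tau\operatorname{sym}(bz^\top)$. Then $Z=Z^\circ$ and $B(f,g)=\tau f(x)g(x)/2$. The matrix $\Phi(Z)$ vanishes where $|i-j|$ is even or equal to 1. With (11), (12) and $DZD=-Z$, this shows that $p^\top\Phi(Z)p=0$ on $P$.

The quantity

$$
b^\top\Gamma_az=\frac43\sum_{i,j}x^{S_i}x^{S_j}a^{\nu_j-\kappa_i}
$$

is odd in $a$. At $|a|=1/2$, its absolute value is at least $\frac43(2^{-3}-2^{-5}-2^{-7}-\cdots)=1/9$. We can therefore choose $|\tau|\le9/2$ so that $\langle Z,\Gamma_a\rangle=a$ for both signs. Then $\|Z\|_F\le9K/2$. Since $s$ is odd, the head with value vector $b$, key–query vector $\tau z$ at lag 1, and zeros at other lags has the VZS pattern.

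**No proper coloring exists.** Let $X$ come from $H$ heads. Fix $Z=X_k$, and put $Y=\Phi(Z)$ and $\delta=\delta_P(X)$.

Type 1 pulses give $|Y_{ii}|\le\delta$, and $|Y_{ij}|\le3\delta/2$ when $|i-j|$ is even or equal to 1. Thus $|Z_{ij}|\le3\delta$ on these diagonals. Equation (11) gives $|Z_{ij}|\le17\delta/2$ at every other inactive pair.

Consequently, the spectral norm of $Z-Z^\circ$ and the absolute entries of $\Phi(Z-Z^\circ)$ are at most $9(s+1)\delta$. By (12) and $\|p\|_1\le4$, every test satisfies

$$
|B(f,g)|\le73(s+1)\delta.
$$

The positive eigenvalues of $Z^\circ$ are the nonzero singular values of $B$. By (F3), $Z$ has at most $H$ positive eigenvalues. Weyl's inequality therefore gives $\sigma_{H+1}(B)\le9(s+1)\delta$.

Lemma C.1 now bounds every absolute entry of $B$, and hence of $Z$, by $82(s+1)\delta/c_H$. Applying this to each $k$ yields

$$
\|X\|\le82(s+1)^3c_H^{-1}\,\delta_P(X). \tag{13}
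$$

**Conclusion.** Apply Lemma 4.2 with

$$
\Lambda=\big\lceil\max\{|P|,\ 1/\varepsilon,\ 82(s+1)^3/c_H\}\big\rceil.
$$

For fixed $H$ and $\varepsilon$, the construction takes polynomial time. If the hypergraph is two-colorable, part (a) of that lemma gives a single head with the VZS pattern and efficiency at least $1-\varepsilon$. Otherwise, (13) and part (b) bound the efficiency of every $H$-head layer by $\varepsilon$.

For the search statement, any layer of efficiency greater than $\varepsilon$ satisfies $\delta_P(X)<\|X\|/\Lambda$. This inequality can be checked in polynomial time from rational weights. By (13), no $H$-head layer satisfies it unless the hypergraph is two-colorable. Running a proposed search algorithm within its time bound and checking its output would therefore decide two-colorability. ∎
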